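# Sharp Error Rates for Laplacian Eigenmaps from Sparse, Noisy Similarities with a Small Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian eigenmaps is often applied to a kernel matrix of which only a few entries have been measured, and those inexactly. The usual guarantees for this setting divide a noise level by an eigengap, which is small precisely when the kernel is local. We show, for an arbitrary kernel matrix, that the leading term of the embedding error does not involve the eigengap. For $k$ eigenvectors and expected degrees at least $d\gtrsim\log n$, this term is of order at most $\sqrt{k/d}$, and we compute it exactly. The gap appears only in a remainder, and there only relative to the distance from the top of the spectrum. No assumption is made on rank, incoherence or degree heterogeneity. We prove that every term of the resulting rate is attained, and that in a wide range of parameters no other estimator has a better rate.

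## I. Introduction and Motivation

Spectral embeddings such as Laplacian eigenmaps [2] represent a data set by a few eigenvectors of a matrix of pairwise similarities. When similarities are costly, one would like to evaluate only a random fraction of them, and only approximately. Levin and Lyzinski [1] proposed a nonparametric model for this situation and proved that the embedding is stable under it. In this paper we determine the order of the error in their model.

### A. Problem Description

The main theorem of [1] concerns an $n\times n$ observed matrix, regularized by adding $r\ge n^{-1}\log n$ to every entry, so that all degrees are at least $d=nr$. It bounds the Frobenius error of an eigenspace with eigengap $\delta$ by

$$C\,\frac{\sqrt{n\log n}}{\delta\, d}.\tag{1}$$

Spectral norm concentration, combined with the Davis–Kahan theorem [4], replaces (1) by at best

$$C\,\frac{\sqrt k}{\delta\sqrt d},\tag{2}$$

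where $k$ is the dimension of the eigenspace.

For manifold data, the factor $1/\delta$ is the main obstacle. A kernel of bandwidth $h$ typically has $\delta\asymp h^2$, so (2) asks for $d\gg h^{-4}$ observed neighbors per point.

Suppose that the eigenvalues of interest exceed $1/2$, and that they and the gap below them lie within $\mu$ of the top eigenvalue $1$. Let $p$ be the fraction of observed entries. We show that, under a mild condition on the gap, the root mean square error is at most

$$C\sqrt k\left(\frac1{\sqrt d}+\frac{\mu+\sqrt{(p+r)\mu}}{\delta\, d}\right),\tag{3}$$

and that no term of (3) can be improved.

### B. Our Model

We use the model of [1]. The kernel matrix $\mathscr K\in[0,1]^{n\times n}$ is fixed and symmetric, with zero diagonal. The observed matrix $Y$ is also symmetric with zero diagonal. Independently for $i<j$, the entry $Y_{ij}$ equals $K_{ij}$ with probability $p$ and $0$ otherwise, where $K_{ij}\in[0,1]$ is random with mean $\mathscr K_{ij}$. Throughout, $n\ge3$, $p\in(0,1]$ and $r\in[0,1]$.

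### C. Laplacian Eigenmaps

For a symmetric nonnegative matrix $A$, let $\mathscr D(A)$ be the diagonal matrix of its row sums. Let $\mathscr L(A)=\mathscr D(A)^{-1/2}A\,\mathscr D(A)^{-1/2}$, with the convention $0^{-1/2}=0$. With $J$ the all-ones matrix, put

$$P=p\mathscr K+rJ,\qquad d_i=\sum_jP_{ij},\qquad L=\mathscr L(P),\qquad \hat L=\mathscr L(Y+rJ).$$

When $r=0$, $L$ is the Laplacian of the clean kernel $\mathscr K$ itself.

Let $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$ be the eigenvalues of $L$, with orthonormal eigenvectors $u_t$. Define $\hat\lambda_t$ and $\hat u_t$ likewise for $\hat L$. Given a block $S=\{a,\dots,b\}$ of $k$ indices, the two embeddings are $\mathcal X=[u_a,\dots,u_b]$ and $X=[\hat u_a,\dots,\hat u_b]$. We measure their distance by

$$\operatorname{dist}(X,\mathcal X)=\min_{\mathcal O\text{ orthogonal}}\|X-\mathcal X\mathcal O\|_F .$$

### D. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. The letters $C$ and $c$ denote positive absolute constants, whose values may differ between occurrences. We set $\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$.

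The *effective resistance* between $i$ and $j$ is the least $R_{ij}$ such that $(f_i-f_j)^2\le R_{ij}\sum_{s<t}P_{st}(f_s-f_t)^2$ for all $f\in\mathbb R^n$.

### E. Roadmap

Section II reviews earlier work and Section III states the results. Section IV works out an example, and Section V lists what remains open. The proofs are in the appendices.

## II. Related Work

### A. Matrix Concentration

The proof of (1) follows Rohe, Chatterjee and Yu [3] in comparing $\hat L^2$ with $L^2$ in Frobenius norm. Oliveira [5] proved spectral norm concentration of the Laplacian at rate $\sqrt{\log n/d}$, and Qin and Rohe [6] gave a regularized version. Le, Levina and Vershynin [7] obtained the rate $d^{-1/2}$ when $r$ is comparable to the largest edge probability. Their result also covers bounded degrees, which ours does not. The rate $d^{-1/2}$ is optimal for the spectral norm, so this route cannot go beyond (2).

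### B. Sparsification and Manifold Learning

Spielman and Srivastava [8] showed that sampling edges preserves the Laplacian quadratic form up to a *relative* error governed by effective resistances. He, Drineas and Khanna [9] applied this idea to uniform sampling of well-clustered graphs. In our setting the relative error obtained in this way is at best $\sqrt{\log n/d}$, and it must still be divided by a relative gap to control eigenvectors. We borrow the resistance normalization of [8].

Relative gap conditions for covariance operators were studied by Jirak and Wahl [10]. We measure eigenvector residuals in a dual energy norm, a device used for graph Laplacians on manifolds by García Trillos, Li and Venkatraman [11].

### C. Eigenvector Expansions

Our leading term was found by Tang and Priebe [12] for random dot product graphs of fixed rank, with degrees $\omega(\log^4n)$ and a gap of constant order. Fan et al. [13] give higher-order expansions for the spiked eigenvectors of generalized Laplacians. Tang and Cape [14] treat kernels of infinite rank for the adjacency embedding. Like them, we use the fact that a bounded kernel forces its leading eigenvectors to be spread out.

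O'Rourke, Vu and Wang [15] showed that the Davis–Kahan bound can be improved for low-rank matrices under random noise. The closest result in this line is due to Liu, Wang and Wang [16]. For a low-rank matrix with additive heterogeneous noise, they split the error into a gap-free term, a fluctuation and a variance-induced bias. Our three terms have the same interpretation. However, their fluctuation term grows with the rank of the signal, their gap is absolute, and their theorem does not treat degree normalization. Local kernels have very large rank, and degree normalization is what makes a relative gap sufficient.

Finally, approximating an eigenvector by one step of the power method is the idea behind Abbe et al. [17]. Deng, Ling and Strohmer [18] analyze the normalized Laplacian as a generalized eigenproblem, as we do.

## III. Main Results

We describe an instance by three numbers $d$, $\lambda$ and $\delta$ that satisfy the following assumptions.

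**(A1)** $\log n\le d\le\min_id_i$, and either $r\ge n^{-1}\log n$ or $d\ge64\log n$.

**(A2)** $0<\delta\le\lambda\le\lambda_b$, and both $\lambda_{a-1}-\lambda_a$ and $\lambda_b-\lambda_{b+1}$ are at least $\delta$.

Under the hypothesis on $r$ made in [1], (A1) holds with $d=nr$ for every $\mathscr K$ and $p$. Define

$$\mu=1-\lambda+\delta,\qquad \gamma=\delta/\mu .$$

We call $\gamma$ the *relative gap*. Note that $\mu\le1$ and $\delta\le\gamma\le\lambda$.

Let $R\in[1/d,\infty]$ be any upper bound on the resistances $R_{ij}$ of the pairs with $\mathscr K_{ij}>0$. The choice $R=\infty$ is always allowed. Put

$$\rho=\min\Big\{R,\ \frac{p+r}{\mu d^2}\Big\},\qquad
\varepsilon=\frac{d^{-1}+\sqrt\rho}{\lambda\gamma},\qquad
\bar\varepsilon=\frac{d^{-1}+\sqrt{\rho\log n}}{\lambda\gamma}.$$

Finally, with $D=\mathscr D(P)$ and $\Lambda=\operatorname{diag}(\lambda_a,\dots,\lambda_b)$, let

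$$N=D^{-1/2}(Y-p\mathscr K)D^{-1/2},\qquad \Delta=D^{-1}\mathscr D(Y+rJ)-I,\qquad Z=N\mathcal X\Lambda^{-1}-\tfrac12\Delta\mathcal X .$$

**Theorem 1.** *There are absolute constants $C,c_0>0$ such that the following hold under (A1) and (A2).*

*(a) With probability at least $1-n^{-4}$,*

$$\operatorname{dist}(X,\mathcal X)\le C\sqrt k\Big(\frac1{\lambda\sqrt d}+\bar\varepsilon\Big).$$

*(b) If $\bar\varepsilon\le c_0$, then $\mathbb E\|X\mathcal O-\mathcal X-Z\|_F^2\le Ck\varepsilon^2$ for some random orthogonal matrix $\mathcal O$, and*

$$\Big|\big(\mathbb E\operatorname{dist}^2(X,\mathcal X)\big)^{1/2}-V\Big|\le C\sqrt k\,\varepsilon ,$$

*where*

$$V^2=\sum_{\ell\in S}\sum_{i,j}\frac{\operatorname{Var}Y_{ij}}{d_i}\Big(\frac{u_\ell(j)}{\lambda_\ell\sqrt{d_j}}-\frac{u_\ell(i)}{2\sqrt{d_i}}\Big)^2\le\frac1d\sum_{\ell\in S}\Big(\frac1{\lambda_\ell^2}-\frac34\Big).$$

*Proof.* Both parts are deduced from Theorem 2 at the end of Appendix A. ∎

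Taking $R=\infty$ and $\lambda\ge1/2$ in part (b) gives (3).

**Remark 1.** The bound in (a) is at most

$$C\,\frac{\sqrt k}{\delta\sqrt d}\cdot\frac1\lambda\Big(\delta+\sqrt{\frac{\mu\log n}{d}}\Big).$$

For $\lambda$ bounded below, it is therefore never worse than (2) up to a constant, and it is of smaller order whenever $\mu\to0$. It also allows gaps far below the noise level $d^{-1/2}$.

For general $\lambda$ we have $k\lambda^2\le\|L\|_F^2\le2n/d$, so the bound is at most $C\sqrt{n\log n}/(\lambda\delta d)$. The proof in [1] measures the gap in the spectrum of $L^2$. For a leading block, with $\lambda$ and $\delta$ as large as (A2) permits, that gap is at most $2\lambda\delta$. Thus (a) implies (1) for such blocks.

**Remark 2.** We treat positive eigenvalues, since these are the ones the embedding uses. For a negative block, Appendix A applies with $R=\infty$ after replacing $L,\hat L,N$ by their negatives and $\phi_i-\phi_j$ by $\phi_i+\phi_j$.

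Our main tool compares $X$ with the result of one power step applied to the clean eigenvectors,

$$\tilde u_\ell=\lambda_\ell^{-1}\hat L\,(I+\Delta)^{1/2}u_\ell .$$

The distance from $\tilde u_\ell$ to $u_\ell$ does not involve the gap. Only the residual of $\tilde u_\ell$, which is of second order, has to be divided by it.

**Theorem 2.** *Assume (A1), (A2) and $\bar\varepsilon\le c_0$. There is an event $\Omega$ of probability at least $1-n^{-4}$ on which $\hat\lambda_t\in(\lambda_b-\delta/2,\lambda_a+\delta/2)$ if and only if $t\in S$, and on which, for all $\ell\in S$,*

$$\|\tilde u_\ell-u_\ell\|\le\frac C\lambda\big(d^{-1/2}+\sqrt{\rho\log n}\big),\qquad \|(I-XX^\top)\tilde u_\ell\|\le C\bar\varepsilon .$$

*Moreover, $\mathbb E\big[\|(I-XX^\top)\tilde u_\ell\|^2\mathbf 1_\Omega\big]\le C\varepsilon^2$.*

*Proof.* See Appendix A. ∎

The next theorem shows that (3) is the correct rate.

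**Theorem 3.** *Let $r=0$, $k\ge4$, $0<8\delta\le\mu\le1/2$, $d\ge64\log n$ and $n\ge100kd/p$. Let $\mathcal C$ be the class of kernels and noise distributions that satisfy (A1) and (A2) with $S=\{1,\dots,k\}$ and $\lambda=1-\mu+\delta$.*

*(a) Every estimator $\hat X=\hat X(Y)\in\mathbb R^{n\times k}$ satisfies*

$$\sup_{\mathcal C}\big(\mathbb E\operatorname{dist}^2(\hat X,\mathcal X)\big)^{1/2}\ge c\sqrt k\Big(\frac1{\sqrt d}+\min\Big\{1,\frac{\sqrt{p\mu}}{\delta d}\Big\}\Big).$$

*(b) If $\bar\varepsilon\le c_0$ with $R=\infty$, then Laplacian eigenmaps satisfies, up to absolute constants,*

$$\sup_{\mathcal C}\big(\mathbb E\operatorname{dist}^2(X,\mathcal X)\big)^{1/2}\asymp\sqrt k\Big(\frac1{\sqrt d}+\frac{\mu+\sqrt{p\mu}}{\delta d}\Big).$$

*Proof.* See Appendix B. ∎

In particular, in the setting of (b), Laplacian eigenmaps is minimax rate optimal whenever $\gamma\ge d^{-1/2}$ or $\mu\le p$.

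## IV. An Example

Place $n$ equally spaced points on a circle. Let $\mathscr K_{ij}=1$ if the cyclic distance between $i$ and $j$ lies in $\{1,\dots,m\}$, and $\mathscr K_{ij}=0$ otherwise. The bandwidth is $h=m/n$, which we take to be at most $1/10$. Set $r=0$, $d=2pm$ and $S=\{2,3\}$.

**Corollary 1.** *If $d\ge C\log n$, then $\mathbb E\operatorname{dist}^2(X,\mathcal X)\le C/d$, uniformly in $h$. If also $p\le1/2$, $h\to0$ and $nh^3\to\infty$, then*

$$\mathbb E\operatorname{dist}^2(X,\mathcal X)=(1+o(1))\,\frac{1-p}{2d}.$$

*Proof.* The eigenvalues of $L$ are $\nu_j=\nu_{n-j}=1-\frac2m\sum_{s=1}^m\sin^2(\pi js/n)$. In particular, $ch^2\le1-\nu_1\le1/4$.

For $2\le j\le1/(2h)$, termwise comparison gives $1-\nu_j\ge2(1-\nu_1)$. For $1/(2h)<j\le n/2$, the formula for the Dirichlet kernel gives $1+2m\nu_j\le n/(2j)<m$, so $\nu_j<1/2$. Hence (A2) holds with $\lambda=\nu_1$ and $\delta=1-\nu_1$, which gives $\gamma=1/2$.

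Adjacent points have at least $m-1$ common neighbors, so we may take $R=4/d$. The first claim now follows from Theorem 1(b). For the second, $\rho\le C/(nh^3d)$ gives $\varepsilon=o(d^{-1/2})$, while $V^2=2(1-p)(\nu_1^{-2}-3/4)/d$. ∎

For instance, at $h=n^{-1/4}$ the bounds (1) and (2) are vacuous for every $p$. Corollary 1 gives the exact asymptotic error with only $C\log n$ observed neighbors per point.

## V. Discussion

We have determined the worst-case error of Laplacian eigenmaps under occlusion and noise, and its leading term for each fixed kernel. Two directions remain open.

### A. Debiasing

When $p\ll\mu$ and $\gamma\ll d^{-1/2}$, the term $\mu/(\delta d)$ dominates (3). Appendix B shows that this term is a bias caused by unequal noise variances. We do not know whether another estimator attains the bound of Theorem 3(a) in this range.

### B. Other Error Models

Our proofs require independent, unbiased measurements and degrees of at least $\log n$ after regularization. We have not determined whether a gap-free leading term persists for dependent errors or for smaller degrees.

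## Appendix A: Proofs of Theorems 1 and 2

Until the proof of Theorem 1, we assume (A1), (A2) and $\bar\varepsilon\le c_0$. Here $c_0\le1$ is a sufficiently small absolute constant, and the constants $C$ do not depend on it. Put $\zeta=\sqrt{\rho\log n}$ and $\eta=d^{-1/2}+\zeta$. Since $\gamma\le\lambda$ and $d\ge\log n$,

$$d^{-1}+\zeta\le c_0\lambda^2,\qquad \zeta+\eta^2\le3\lambda\gamma\bar\varepsilon,\qquad \eta/\sqrt d\le\lambda\gamma\varepsilon .\tag{4}$$

Let $\xi_{ij}=Y_{ij}-p\mathscr K_{ij}$, so that $|\xi_{ij}|\le1$ and $\mathbb E\xi_{ij}^2\le P_{ij}$. Call $(i,j)$ an *edge* if $\mathscr K_{ij}>0$. For all other pairs $\xi_{ij}=0$, so sums involving $\xi_{ij}$ run over edges only.

Let $\phi_i=e_i/\sqrt{d_i}$, where $e_i$ is the $i$th coordinate vector, and let $\psi_{ij}=\phi_i-\phi_j$. Then $N=\sum_{i,j}\xi_{ij}\phi_i\phi_j^\top$ and $\Delta=\sum_{i,j}\xi_{ij}\phi_i\phi_i^\top$. Define

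$$W=\Delta-N=\sum_{i,j}\xi_{ij}\phi_i\psi_{ij}^\top=\sum_{i<j}\xi_{ij}\psi_{ij}\psi_{ij}^\top,\qquad W_z=z\Delta-N=zW-(1-z)N .$$

Let $M=I+\Delta$. When $M$ is invertible, $\hat L=M^{-1/2}(L+N)M^{-1/2}$, and hence

$$T_z:=M^{1/2}(zI-\hat L)M^{1/2}=zM-L-N=zI-L+W_z .\tag{5}$$

Finally, put $H=(1+\mu)I-L$, $G=H^{-1/2}L$ and $\|v\|_H=\|H^{1/2}v\|$. The matrix $G$ is symmetric, and $\mu I\preceq H\preceq3I$.

We use three known inequalities.

**(F1)** [19, Thm. 1.6] Let $A_e$ be independent centered matrices with dimensions at most $n$ and $\|A_e\|\le\alpha$. Suppose that $\|\sum\mathbb EA_eA_e^\top\|$ and $\|\sum\mathbb EA_e^\top A_e\|$ are at most $\beta$. Then $\|\sum A_e\|\le C(\sqrt{\beta\log n}+\alpha\log n)$ with probability at least $1-n^{-8}$.

**(F2)** Let $A_e\succeq0$ be independent $n\times n$ matrices with $\mathbb Ee^{\theta A_e}\preceq I+\theta B_e$, where $\theta>0$. Then for $x>0$,

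$$\Pr\Big[\big\|\textstyle\sum A_e\big\|>\big\|\sum B_e\big\|+(\log n+x)/\theta\Big]\le e^{-x}.$$

This is [19, Thm. 3.6] combined with $\log(I+\theta B)\preceq\theta B$. If $\|A_e\|\le1/\theta$, one may take $B_e=2\,\mathbb EA_e$.

**(F3)** [20, Cor. 3.12 and Rem. 3.13] Let $A$ be a symmetric $n\times n$ matrix whose entries are independent up to symmetry, centered and bounded by $\alpha$. If $\max_i\sum_j\mathbb EA_{ij}^2\le\beta$, then $\Pr[\|A\|>5\sqrt\beta+x]\le ne^{-cx^2/\alpha^2}$.

Our first lemma says that no single measurement carries much weight after multiplication by $L$.

**Lemma 1.** *For all $i$ we have $\|L\phi_i\|^2\le2\rho$, and for all edges we have $\|G\psi_{ij}\|^2\le4\rho$. Moreover, $\sum_{i<j}P_{ij}(G\psi_{ij})(G\psi_{ij})^\top\preceq I$.*

*Proof.* We have $\|L\phi_i\|^2=\sum_jP_{ij}^2/(d_i^2d_j)\le(p+r)/d^2$. This is at most $2\rho$, because $\mu\le1$, $d\ge1$ and $R\ge1/d$. It also gives $\|G\psi_{ij}\|^2\le4(p+r)/(\mu d^2)$.

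Next, $\sum_{i<j}P_{ij}\psi_{ij}\psi_{ij}^\top=I-L\preceq H$, which proves the last claim. For an edge, the definition of resistance gives $\psi_{ij}\psi_{ij}^\top\preceq R(I-L)\preceq RH$. Hence $\|G\psi_{ij}\|^2\le R$. ∎

The next lemma is an inequality of Rudelson type [21]. Unlike (F1), it has no logarithm in its first term.

**Lemma 2.** *Let $a_{ij}\in\mathbb R^n$ be fixed vectors indexed by the ordered edges, with $\|a_{ij}\|^2\le\alpha$ and $\|\sum P_{ij}a_{ij}a_{ij}^\top\|\le\beta$. With probability at least $1-n^{-7}$,*

$$\Big\|\sum_{i,j}\xi_{ij}\phi_ia_{ij}^\top\Big\|^2\le C\Big(\frac\beta d+\alpha\log n\Big).$$

*Proof.* Split the sum into the parts $i<j$ and $i>j$. Let $\Xi$ be either part, and restrict all sums below to that part, so that the $\xi_{ij}$ are independent. Let $q=\lceil\log n\rceil$, and let $\Xi'=\sum g_{ij}\xi_{ij}\phi_ia_{ij}^\top$ with independent standard Gaussians $g_{ij}$. Symmetrization and Jensen's inequality give $\mathbb E\|\Xi\|^{2q}\le(2\pi)^q\,\mathbb E\|\Xi'\|^{2q}$.

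Conditionally on $\xi$, the rows $y_i$ of $\Xi'$ are independent centered Gaussian vectors with covariances $\Sigma_i=d_i^{-1}\sum_j\xi_{ij}^2a_{ij}a_{ij}^\top$. Let $\sigma=\|\sum_i\Sigma_i\|$ and $\tau=\max_i\operatorname{tr}\Sigma_i$. If $\tau=0$ then $\Xi'=0$, so assume $\tau>0$ and put $\theta=1/(8\tau)$. Then

$$e^{\theta y_iy_i^\top}\preceq I+\theta e^{\theta\|y_i\|^2}y_iy_i^\top,\qquad \mathbb E_g\,e^{2\theta\|y_i\|^2}=\det(I-4\theta\Sigma_i)^{-1/2}\le\sqrt2 .$$

By Cauchy–Schwarz and $\mathbb E_g\langle y_i,v\rangle^4=3(v^\top\Sigma_iv)^2$, it follows that $\mathbb E_ge^{\theta y_iy_i^\top}\preceq I+3\theta\Sigma_i$. By (F2), $\|\Xi'\|^2\le3\sigma+8\tau(\log n+x)$ with conditional probability at least $1-e^{-x}$. Integrating over $x$,

$$\big(\mathbb E_g\|\Xi'\|^{2q}\big)^{1/q}\le C(\sigma+\tau\log n).$$

Now apply (F2) to the matrices $\xi_{ij}^2a_{ij}a_{ij}^\top$ with $\theta=1/\alpha$, and to the matrices $\xi_{ij}^2\phi_i\phi_i^\top$ with $\theta=d$. Each of the bounds

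$$\sigma\le\frac{2\beta+\alpha(\log n+x)}d,\qquad \tau\le\alpha\Big(2+\frac{\log n+x}d\Big)$$

holds with probability at least $1-e^{-x}$. Since $d\ge\log n$, the $L^q$ norms of $\sigma$ and $\tau$ are at most $C(\beta/d+\alpha)$ and $C\alpha$ respectively. Hence $(\mathbb E\|\Xi\|^{2q})^{1/q}\le C(\beta/d+\alpha\log n)$. By Markov's inequality, $\|\Xi\|^2$ exceeds $e^8$ times this bound with probability at most $n^{-8}$. Adding the two parts completes the proof. ∎

Let $\Pi$ be the orthogonal projection onto the span of the $u_t$ with $\lambda_t\ge\lambda/256$.

**Lemma 3.** *There is an event $\Omega$ of probability at least $1-n^{-4}$ on which*

$$M\succeq I/64,\qquad \|N\|\le C/\sqrt d,\qquad \|WG\|\le C\eta,$$

$$\|GWG\|\le C\zeta,\qquad \|\Pi N\Pi\|\le C\zeta/\lambda,\qquad \max_{\ell\in S}\|LNu_\ell\|\le C\zeta .$$

*Proof.* We show that each of the six bounds fails with probability at most $n^{-7}$. We use $\zeta\le\lambda$ throughout.

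1. If $d_i\ge64\log n$, Chernoff's bound gives $\Pr[M_{ii}<1/2]\le e^{-d_i/8}\le n^{-8}$. Otherwise (A1) forces $nr\ge\log n$, and then $M_{ii}\ge nr/d_i\ge1/64$.

2. Apply (F3) with $\alpha=\beta=1/d$, and use $d\ge\log n$.

3. Apply Lemma 2 with $a_{ij}=G\psi_{ij}$. By Lemma 1 we may take $\alpha=4\rho$ and $\beta=2$.

4. Apply (F1) to $GWG=\sum_{i<j}\xi_{ij}(G\psi_{ij})(G\psi_{ij})^\top$. By Lemma 1 we may take $\alpha=\beta=4\rho$.

5. Put $v_i=\Pi\phi_i$. Then $\|v_i\|^2\le C\rho/\lambda^2$ by Lemma 1, and $\sum_id_iv_iv_i^\top=\Pi$. Also,
$$(v_iv_j^\top+v_jv_i^\top)^2\preceq2\|v_j\|^2v_iv_i^\top+2\|v_i\|^2v_jv_j^\top .$$
So (F1) applies to $\Pi N\Pi=\sum_{i<j}\xi_{ij}(v_iv_j^\top+v_jv_i^\top)$ with $\alpha=\beta=C\rho/\lambda^2$.

6. For a unit vector $u$, put $f_i=\phi_i^\top u$. Then $LNu=\sum_{i<j}\xi_{ij}(f_jL\phi_i+f_iL\phi_j)$, so
$$\mathbb E\|LNu\|^2\le4\rho\sum_{i<j}P_{ij}(f_i^2+f_j^2)\le4\rho .\tag{6}$$
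For $u=u_\ell$ we have $|f_i|\le\|L\phi_i\|/\lambda$. Apply (F1) with $\alpha=4\rho/\lambda$ and $\beta=4\rho$, and take a union bound over $\ell$. ∎

Call a number $z$ *admissible* if $z\ge\lambda/2$ and $|1-z|\le\mu$. For admissible $z$ and any $x$ with $|z-x|\ge\delta/2$,

$$1+\mu-x\le|z-x|+2\mu\le\frac5\gamma|z-x| .\tag{7}$$

Let $\mathcal U_z$ be the span of the $u_t$ with $\lambda_t\ge z/128$. For admissible $z$, it lies in the range of $\Pi$.

**Lemma 4.** *The following hold on $\Omega$.*

*(i) If $z$ is admissible and $v\in\mathcal U_z$, then $\|W_zv\|\le C\eta\|v\|_H$.*

*(ii) $T_{1+\mu}\succeq cH$.*

*(iii) $\hat\lambda_t\in(\lambda_b-\delta/2,\lambda_a+\delta/2)$ if and only if $t\in S$.*

*Proof.* Any $v\in\mathcal U_z$ can be written as $v=Gy$ with $\|y\|\le128\|v\|_H/z$. Also $\mu\|v\|^2\le\|v\|_H^2$. Since $W_z=zW-(1-z)N$, Lemma 3 gives

$$\|W_zv\|\le z\|WG\|\|y\|+\mu\|N\|\|v\|\le C\eta\|v\|_H ,$$

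$$|v^\top W_zv|\le z\|GWG\|\|y\|^2+\mu\|\Pi N\Pi\|\|v\|^2\le C\frac\zeta\lambda\|v\|_H^2 .$$

The first line proves (i).

Now let $v'\perp\mathcal U_z$. By (4) we have $\|N\|\le z/256$, so (5) gives

$$v'^\top T_zv'\ge\Big(\frac z{64}-\frac z{128}-\frac z{256}\Big)\|v'\|^2=\frac z{256}\|v'\|^2 .$$

The cross term satisfies

$$2|v'^\top T_zv|=2|v'^\top W_zv|\le\frac z{512}\|v'\|^2+C\frac{\eta^2}\lambda\|v\|_H^2 .$$

By (4), $C(\zeta+\eta^2)/\lambda\le\gamma/10$ when $c_0$ is small. Therefore

$$(v+v')^\top T_z(v+v')\ge v^\top\Big(zI-L-\frac\gamma{10}H\Big)v+\frac z{512}\|v'\|^2,\tag{8}$$

$$v^\top T_zv\le v^\top\Big(zI-L+\frac\gamma{10}H\Big)v .\tag{9}$$

Taking $z=1+\mu$ in (8) proves (ii), since $\|v+v'\|_H^2\le\|v\|_H^2+3\|v'\|^2$.

For (iii), let $z$ be $\lambda_b-\delta/2$ or $\lambda_a+\delta/2$. Both are admissible and at distance at least $\delta/2$ from every $\lambda_t$. By (7), $\frac\gamma{10}H\preceq\frac12|zI-L|$. Hence $T_z$ is negative definite on the span of the $u_t$ with $\lambda_t>z$, by (9), and positive definite on the orthogonal complement of that span, by (8).

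By (5) and Sylvester's law of inertia, $z$ is not an eigenvalue of $\hat L$, and $\hat L$ and $L$ have equally many eigenvalues above $z$. This proves (iii). ∎

In the next two lemmas, $u$ is any eigenvector $u_t$ whose eigenvalue $z$ is admissible. This includes all $t\in S$. Put

$$w=W_zu,\qquad \tilde u=z^{-1}\hat LM^{1/2}u,\qquad s=(\hat L-zI)\tilde u,\qquad \|s\|_*^2=s^\top\big((1+\mu)I-\hat L\big)^{-1}s .$$

Since $T_zu=w$, equation (5) shows that on $\Omega$,

$$\tilde u=M^{1/2}u-z^{-1}M^{-1/2}w,\qquad s=-z^{-1}\hat LM^{-1/2}w .\tag{10}$$

**Lemma 5.** *On $\Omega$,*

$$\|s\|_*\le\frac C\lambda\big(\|Gw\|+\eta\|w\|\big),\qquad \|w\|\le C\eta\sqrt\mu,\qquad \|\tilde u-u\|\le\|\Delta u\|+\frac8z\|w\|\le\frac{C\eta}\lambda .$$

*Proof.* By (5) and Lemma 4(ii),

$$\|s\|_*^2=(M^{1/2}s)^\top T_{1+\mu}^{-1}(M^{1/2}s)\le C\|H^{-1/2}M^{1/2}s\|^2 .$$

Using (10), $M^{-1}=I-\Delta M^{-1}$ and $\Delta=W+N$, we obtain the key identity

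$$-zM^{1/2}s=(L+N)M^{-1}w=Lw-LWM^{-1}w+(I-L)NM^{-1}w .$$

Multiply it by $H^{-1/2}$. Since $\|H^{-1/2}(I-L)\|\le\sqrt2$, the result has norm at most

$$\|Gw\|+64\big(\|GW\|+\sqrt2\|N\|\big)\|w\| .$$

As $\|GW\|=\|WG\|$, Lemma 3 gives the first claim.

The second claim is Lemma 4(i), since $\|u\|_H^2\le2\mu$. The third follows from (10), the inequality $|\sqrt{1+x}-1|\le|x|$ and the identity $z\Delta u=w+Nu$. ∎

**Lemma 6.** *We have*

$$\mathbb E\|w\|^2\le\frac{2\mu}d,\qquad \mathbb E\|\Delta u\|^2\le\frac1d,\qquad \mathbb E\|\Delta w\|^2\le\frac{8\mu}{d^2},\qquad \mathbb E\|\Delta^2u\|^2\le\frac4{d^2},$$

*and $\mathbb E[\|s\|_*^2\mathbf 1_\Omega]\le C\mu\gamma^2\varepsilon^2$.*

*Proof.* Let $f_i=\phi_i^\top u$. For real $x$ and $y$, the $i$th coordinate of $(x\Delta-yN)u$ is $d_i^{-1/2}\sum_j\xi_{ij}(xf_i-yf_j)$, and

$$\sum_{i,j}P_{ij}(xf_i-yf_j)^2=x^2+y^2-2xyz .\tag{11}$$

Taking $(x,y)=(z,1)$ and $(x,y)=(1,0)$ gives the first two bounds.

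For any coefficients $c_j$, expanding the product and using $\mathbb E\xi_{ij}^4\le\mathbb E\xi_{ij}^2$ gives

$$\mathbb E\Big[\Big(\sum_j\xi_{ij}\Big)^2\Big(\sum_jc_j\xi_{ij}\Big)^2\Big]\le(1+3d_i)\sum_jc_j^2\,\mathbb E\xi_{ij}^2 .$$

So multiplying the $i$th coordinate of $w$ or $\Delta u$ by $\Delta_{ii}$ multiplies its second moment by at most $4/d$. This gives the next two bounds.

By Lemma 1, $\mathbb E\|GWu\|^2\le4\rho\sum_{i<j}P_{ij}(f_i-f_j)^2\le4\rho\mu$. Also,

$$\|Gw\|\le z\|GWu\|+\sqrt\mu\,\|LNu\| .\tag{12}$$

With (6), this gives $\mathbb E\|Gw\|^2\le C\mu\rho$. Lemma 5 now yields $\mathbb E[\|s\|_*^2\mathbf 1_\Omega]\le C\mu\lambda^{-2}(\rho+\eta^2/d)$, and (4) completes the proof. ∎

*Proof of Theorem 2.* The first two assertions are contained in Lemmas 4 and 5. Fix $\ell\in S$ and take $u=u_\ell$. On $\Omega$, every $t\notin S$ has $|\hat\lambda_t-z|\ge\delta/2$. By (7), $(\hat\lambda_t-z)^2\ge\frac{\gamma\delta}{10}(1+\mu-\hat\lambda_t)$ for these $t$. Since $\delta=\gamma\mu$,

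$$\|(I-XX^\top)\tilde u\|^2=\sum_{t\notin S}\frac{\langle\hat u_t,s\rangle^2}{(\hat\lambda_t-z)^2}\le\frac{10}{\gamma^2\mu}\|s\|_*^2 .\tag{13}$$

The mean square bound follows from Lemma 6.

For the bound on $\Omega$, note that $zGWu=(GWG)H^{1/2}u$. Thus (12) and Lemma 3 give $\|Gw\|\le C\zeta\sqrt\mu$. By Lemma 5 and (4),

$$\|s\|_*\le C\sqrt\mu\,(\zeta+\eta^2)/\lambda\le C\sqrt\mu\,\gamma\bar\varepsilon .$$

Substituting this into (13) completes the proof. ∎

*Proof of Theorem 1.* We use the standard principal-angle inequalities

$$\|(I-\mathcal X\mathcal X^\top)X\|_F\le\operatorname{dist}(X,\mathcal X)\le\sqrt2\,\|(I-XX^\top)\mathcal X\|_F .\tag{14}$$

(a) If $\bar\varepsilon>c_0$, the claim follows from $\operatorname{dist}(X,\mathcal X)\le2\sqrt k$. Otherwise, Theorem 2 shows that on $\Omega$ each column of $(I-XX^\top)\mathcal X$ has norm at most $C(\eta/\lambda+\bar\varepsilon)$. Since $\zeta/\lambda\le\bar\varepsilon$, the claim follows from (14).

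(b) With $f_i=\phi_i^\top u_\ell$, the column of $Z$ indexed by $\ell$ is

$$Z_\ell=\sum_{i,j}\xi_{ij}\Big(\frac{f_j}{\lambda_\ell}-\frac{f_i}2\Big)\phi_i .$$

Hence $\mathbb E\|Z\|_F^2=V^2$, and (11) gives the stated bound on $V^2$. By Lemma 1, $\|\mathcal X^\top\phi_i\|^2\le2\rho/\lambda^2$. Grouping the terms $(i,j)$ and $(j,i)$ and using (11) again, we get

$$\mathbb E\|\mathcal X^\top Z\|_F^2\le4k\rho/\lambda^4\le4k\varepsilon^2 .\tag{15}$$

Call a random variable *negligible* if its square, multiplied by $\mathbf 1_\Omega$, has mean at most $Ck\varepsilon^2$. By (10),

$$\tilde u_\ell-u_\ell-Z_\ell=\big(M^{1/2}-I-\tfrac12\Delta\big)u_\ell-\lambda_\ell^{-1}\big(M^{-1/2}-I\big)w .$$

On $\Omega$ this has norm at most $\|\Delta^2u_\ell\|+8\|\Delta w\|/\lambda$. Put $U=\mathcal X+Z$. By Lemma 6 and Theorem 2, $\|(I-XX^\top)U\|_F$ is negligible.

Let $\mathcal O$ be an orthogonal polar factor of $X^\top U$. Then $\|X\mathcal O-XX^\top U\|_F$ is the Euclidean distance from the vector of singular values of $XX^\top U$ to $(1,\dots,1)$. By Mirsky's inequality, this distance is at most $\|(I-XX^\top)U\|_F+\|U^\top U-I\|_F$. Therefore

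$$\|X\mathcal O-U\|_F\le2\|(I-XX^\top)U\|_F+2\|\mathcal X^\top Z\|_F+\|Z\|\,\|Z\|_F .$$

Since $\Delta\mathcal X=N\mathcal X+WGH^{1/2}\mathcal X\Lambda^{-1}$, we have $\|Z\|\le C\eta/\lambda$ on $\Omega$. By (4) and $\gamma\le\lambda$,

$$\frac{\eta V}\lambda\le\frac{\sqrt k\,\eta}{\lambda^2\sqrt d}\le\sqrt k\,\varepsilon .$$

Together with (15), this shows that $\|X\mathcal O-U\|_F$ is negligible.

The definition of $\operatorname{dist}$ and the first inequality in (14) give

$$\big|\operatorname{dist}(X,\mathcal X)-\|Z\|_F\big|\le\|X\mathcal O-U\|_F+\|\mathcal X^\top Z\|_F ,$$

so the left side is negligible as well.

It remains to treat the complement of $\Omega$. We always have $\|N\|,\|\Delta\|\le n/d$ and $d\le2n$. Hence $\|X\mathcal O-U\|_F$, $\operatorname{dist}(X,\mathcal X)$ and $\|Z\|_F$ are all at most $C\sqrt k\,n/(\lambda d)\le Cn\sqrt k\,\varepsilon$. As $\Pr[\Omega^c]\le n^{-4}$, the complement contributes at most $Ck\varepsilon^2$ to their second moments. Both claims of (b) follow, the second by the triangle inequality in $L^2$. ∎

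## Appendix B: Proof of Theorem 3

**The construction.** Let $g=\lfloor(k-1)/3\rfloor\ge k/6$, and fix an even integer $m\in[9d/p,11d/p]$. The matrix $P=p\mathscr K$ will be block diagonal, with $g$ *gadgets* of $8m$ vertices each and $k-3g\in\{1,2,3\}$ cliques. The cliques share the remaining vertices and have at least $8m$ vertices each. Their weights are constant and give every vertex degree $2d$.

Each gadget has two sides, and each side has four cells of $m$ vertices, labelled by classes $1,\dots,4$. For $|\kappa|\le\delta$, let $Q$ be the symmetric $4\times4$ matrix with unit row sums and

$$Q_{12}=\frac\mu4+\frac\kappa2,\qquad Q_{34}=\frac\mu4-\frac\kappa2,\qquad Q_{13}=Q_{24}=\frac\delta2,\qquad Q_{14}=Q_{23}=0 .$$

Choose weights $\theta_i\in[1/2,3/2]$ with average $1$ on each cell. Writing $\chi(i)$ for the class of $i$, set

$$P_{ij}=\frac{2d}m\,\theta_i\theta_jQ_{\chi(i)\chi(j)}$$

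when $i$ and $j$ are on opposite sides, and $P_{ij}=0$ otherwise. Then $\mathscr K_{ij}\le1/2$ and $d_i=2d\theta_i\ge d$.

On a gadget, the nonzero eigenvalues of $L$ are those of $Q$ and of $-Q$. A unit eigenvector $y$ of $Q$ lifts to the unit eigenvector of $L$ with entries $y_{\chi(i)}\sqrt{\theta_i/(2m)}$.

The vectors $\frac12(1,1,1,1)$ and $\frac12(1,1,-1,-1)$ are eigenvectors of $Q$ with eigenvalues $1$ and $1-\delta$. On the span of $v=\frac12(1,-1,1,-1)$ and $v'=\frac12(1,-1,-1,1)$, the matrix $I-Q$ acts as

$$\begin{pmatrix}\mu/2&\kappa\\ \kappa&\mu/2+\delta\end{pmatrix}.$$

So $L$ has exactly $k$ eigenvalues that are at least $1-\mu/2\ge\lambda$, namely three per gadget and one per clique. All other eigenvalues are at most $1-\mu/2-\delta$. Every such instance therefore belongs to $\mathcal C$.

**Proof of (a).** Let all $K_{ij}$ be Bernoulli. The Kullback–Leibler divergence between the laws of $Y$ under two such matrices $P$ and $P'$ is at most $2\sum_{i<j}(P_{ij}-P'_{ij})^2/P'_{ij}$.

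We use Assouad's lemma [22, Thm. 2.12] in the following form. Consider instances indexed by $\omega\in\{\pm1\}^B$. Suppose that changing one sign gives divergence at most $1/2$, and that $\operatorname{dist}^2(\mathcal X_\omega,\mathcal X_{\omega'})$ is at least $\beta$ times the Hamming distance between $\omega$ and $\omega'$. Then every estimator has $\max_\omega\mathbb E\operatorname{dist}^2(\hat X,\mathcal X_\omega)\ge\beta B/16$.

In both families below, we take the lifted eigenvectors and the normalized clique indicators as the columns of $\mathcal X_\omega$. Then $\mathcal X_\omega^\top\mathcal X_{\omega'}$ is symmetric and positive semidefinite, so $\operatorname{dist}(\mathcal X_\omega,\mathcal X_{\omega'})=\|\mathcal X_\omega-\mathcal X_{\omega'}\|_F$.

*First family.* Take $\kappa=0$ and $\alpha=c/\sqrt d$. Split each cell into pairs, and give the $e$th pair the weights $(1+\omega_e\alpha,\,1-\omega_e\alpha)$. There are $B=4mg$ signs. Changing one sign multiplies the entries in two rows and columns of $P$ by $1+O(\alpha)$, so the divergence is at most $C\alpha^2d\le1/2$. Each differing sign contributes at least

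$$\frac2{8m}\big(\sqrt{1+\alpha}-\sqrt{1-\alpha}\big)^2\ge\frac{\alpha^2}{4m}$$

to the squared distance. The risk is therefore at least $ck/d$.

*Second family.* Take $\theta\equiv1$ and $\alpha=c\min\{\delta,\sqrt{p\mu}/d\}$, and put $\kappa=\omega_e\alpha$ in the $e$th gadget. There are $B=g$ signs. The entries of $Q$ that depend on $\kappa$ are at least $\mu/8$, so changing one sign gives divergence at most $Cmd\alpha^2/\mu\le1/2$.

The selected eigenvector in the span of $v$ and $v'$ is $v\cos\vartheta-v'\sin\vartheta$, where $\tan2\vartheta=2\kappa/\delta$ and $|\vartheta|<\pi/4$. So we may take $\beta=c\alpha^2/\delta^2$, and the risk is at least $ck\min\{1,p\mu/(\delta d)^2\}$. The two families together prove (a).

**Proof of (b).** The upper bound is Theorem 1(b). The condition $\bar\varepsilon\le c_0$ gives $\sqrt{p\mu}\le\delta d$, so part (a) proves the lower bound when $\mu\le p$.

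Assume now that $p<\mu$, so that $\gamma\varepsilon\le C/d$. In view of (a), it suffices to find one instance with

$$\big(\mathbb E\operatorname{dist}^2(X,\mathcal X)\big)^{1/2}\ge\sqrt g\Big(\frac{c\mu}{\delta d}-\frac C{\sqrt d}\Big).\tag{16}$$

Take $\theta\equiv1$ and $\kappa=0$. Let $K_{ij}$ be Bernoulli on the edges joining classes $1$ and $2$, and let $K_{ij}=\mathscr K_{ij}$ elsewhere. Let $S_0\subset S$ be the block of the $g$ eigenvalues equal to $z=1-\mu/2$. This block satisfies (A2), and we apply Appendix A to it.

Fix a gadget, and let $u$ and $u'$ be the lifts of $v$ and $v'$. Their eigenvalues $z$ and $z'=z-\delta$ are admissible. Define $f,w,\tilde u,s$ from $u$, and $f',w',\tilde u',s'$ from $u'$, as in Appendix A. We estimate $\langle\tilde u,s'\rangle$ in two ways.

First, expand it in the eigenvectors of $\hat L$, working on $\Omega$. For $t\in S_0$, the $t$th term is $(\hat\lambda_t-z')\langle\hat u_t,\tilde u\rangle\langle\hat u_t,\tilde u'\rangle$, and $|\hat\lambda_t-z'|\le2\delta$. For $t\notin S_0$, it equals $\langle\hat u_t,s\rangle\langle\hat u_t,s'\rangle/(\hat\lambda_t-z)$. Lemma 5 and (4) give $\|\tilde u\|\le C$. By (7), therefore,

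$$|\langle\tilde u,s'\rangle|\le C\delta\|X^\top\tilde u'\|+\frac5\gamma\|s\|_*\|s'\|_* .\tag{17}$$

By Lemma 6, the last term multiplied by $\mathbf 1_\Omega$ has mean at most $C\mu/(\gamma d^2)$.

Second, (10) and $\hat L\tilde u=z\tilde u+s$ give

$$z'\langle\tilde u,s'\rangle=w^\top M^{-1}w'-z\,u^\top w'-s^\top M^{-1/2}w' .$$

On $\Omega$, this differs from $F=w^\top w'-z\,u^\top w'$ by at most $C(\|\Delta w\|+\|s\|_*)\|w'\|$. By Lemma 6, that difference multiplied by $\mathbf 1_\Omega$ has mean at most $C\mu d^{-3/2}$. Also $|F|\le Cn^2/d^2$ and $1/n\le p<\mu$, so $\mathbb E[|F|\mathbf 1_{\Omega^c}]\le C\mu/d^2$.

Since $\mathbb Ew'=0$,

$$\mathbb EF=\frac1{2d}\sum_{i,j}\big(p(1-p)\mathscr K_{ij}^2+p\operatorname{Var}K_{ij}\big)(zf_i-f_j)(z'f'_i-f'_j).$$

Exchanging class $1$ with $3$ and class $2$ with $4$ preserves $\mathscr K$ and $f$, and changes the sign of $f'$. So the terms containing $\mathscr K_{ij}^2$ sum to zero.

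The remaining terms come from edges joining classes $1$ and $2$. On these edges $p\operatorname{Var}K_{ij}\ge P_{ij}/2$, $f'=f$, $f_j=-f_i$ and $f_i^2=1/(16md)$. The corresponding $P_{ij}$ sum to $2md\mu$ over ordered pairs. Hence $\mathbb EF\ge\mu/(32d)$.

Combining this with (17) gives

$$C\delta\,\mathbb E\big[\|X^\top\tilde u'\|\mathbf 1_\Omega\big]\ge\frac\mu d\Big(\frac1{32}-\frac C{\sqrt d}-\frac C{\gamma d}\Big)\ge\frac\mu{64d}$$

when $c_0$ is small, because $d\ge\gamma d\ge1/c_0$. By Lemmas 5 and 6, $\mathbb E[\|\tilde u'-u'\|\mathbf 1_\Omega]\le C/\sqrt d$. It follows that

$$\mathbb E\|X^\top u'\|\ge\frac{c\mu}{\delta d}-\frac C{\sqrt d}.$$

The vectors $u'$ of the $g$ gadgets are orthonormal and orthogonal to the columns of $\mathcal X$. By (14), $\operatorname{dist}^2(X,\mathcal X)\ge\sum_{u'}\|X^\top u'\|^2$. Taking expectations and applying Jensen's inequality proves (16). ∎
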